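# Sharp Competitive Guarantees for Bayesian Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling rules such as Top-Two Thompson Sampling (TTTS) act on the current posterior and do not plan ahead. We determine how much such rules must lose against the Bayes-optimal strategy, for arbitrary independent arms and without asymptotics.

Our main result concerns the fixed-budget setting. With $K$ arms, a posterior-based strategy can match the optimal error at budget $T$, up to a universal constant, with $O(T\log K)$ samples, and this order is necessary. If an additive error $\delta$ is tolerated, $O(T\log\log(1/\delta))$ samples suffice for every $K$.

When the learner chooses when to stop, we show that the best possible ratio to the optimal Bayes risk is exactly $2/(1-e^{-2})\approx2.313$. TTTS itself, with an explicit stopping rule, has ratio below $2.66$.

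## 1 Introduction

In best-arm identification (BAI), a learner samples sequentially from $K$ arms and then names the one she believes to be best. Given a prior, the optimal way to do this solves a dynamic program over posteriors (Peng et al., 2018), whose state space grows exponentially with $K$. In practice it is replaced by rules that only consult the current posterior, most notably TTTS (Russo, 2016). We ask what this replacement costs.

Formally, a *model* consists of independent random elements $Z_i=(\theta_i,Y_{i,1},Y_{i,2},\dots)$, $i=1,\dots,K$. The real number $\theta_i$ is the value of arm $i$. The observation $Y_{i,s}$, in a standard Borel space, is shown at its $s$-th pull. The law of each $Z_i$ is arbitrary, so Gaussian and Bernoulli bandits with any product prior are special cases. The best arm is $I^\star=I^\star(\theta)=\arg\max_i\theta_i$. Throughout, ties between numbers attached to different arms are broken by index. A strategy has a sampling rule $I_n$, an almost surely finite stopping rule $\tau$ and a recommendation $J$, and may use an independent random seed. Its *error* is $\mathbb P[J\ne I^\star]$, averaged over the prior.

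Most guarantees for top-two rules are asymptotic and concern a fixed instance. Russo (2016) found the posterior convergence rate of TTTS, and Shang et al. (2020) its sample complexity for Gaussian rewards. Qin and You (2023) and Bandyopadhyay et al. (2024) obtained asymptotically optimal top-two rules with no tuning parameter. Finite-time bounds exist for some frequentist variants (Jourdan and Degenne, 2023; Nguyen and Dam, 2026). Shang et al. close their paper by calling for a study of Bayesian sampling rules under a fixed budget.

For fixed budgets, the frequentist literature shows that a factor of order $\log K$ is lost against an oracle who knows the means (Audibert et al., 2010; Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). These results do not apply to our benchmark, which does not know $\theta$. Prior-averaged errors have been studied for Gaussian or otherwise regular priors (Atsidakou et al., 2023; Jang et al., 2024; Huang et al., 2026). The approximation algorithms of Guha and Munagala (2007) control the reward of the selected arm up to a constant factor, which does not control a small error probability.

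The closest work is that of Sellke and Valiant (2026), whose model we use. They prove that Thompson sampling pulls suboptimal arms at most twice as often as any other policy. Their criterion is cumulative, whereas ours depends on the final recommendation.

**Contributions.** (1) We show that the fixed-budget price of using only posteriors is $\Theta(\log K)$. (2) We show that it drops to $O(\log\log(1/\delta))$ if errors below $\delta$ are of no interest. (3) With optional stopping, we find the exact price and a rule that attains it. (4) We give non-asymptotic guarantees for TTTS in both settings, valid in every model.

**Outline.** Section 2 describes the strategies and Section 3 the benchmarks. Section 4 treats fixed budgets and Section 5 optional stopping. The longer proofs are in the appendices.

## 2 Posterior-Based BAI Strategies

Let $\mathcal F_n$ be the history after $n$ pulls and $\Pi_n$ the posterior of $\theta$, which is a product measure. Put
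$$a_{n,i}=\Pi_n(I^\star=i),\qquad r_n=1-\max_i a_{n,i}.$$
Under any sampling rule, $(r_n)$ is a supermartingale. We drop the index $n$ when no confusion can arise. Once $r_n=0$, further pulls are arbitrary.

### 2.1 Sampling rules

**TTTS.** A *leader* $\ell$ is drawn with probability $a_\ell$, and a *challenger* $j\neq\ell$ with probability $a_j/(1-a_\ell)$. A fair coin decides which is pulled. Arm $i$ is therefore pulled with probability
$$\psi_i=\frac{a_i}2\Big(1+\sum_{j\ne i}\frac{a_j}{1-a_j}\Big).\tag{1}$$

**Pivotal Top-Two (PTT).** Let $\theta\sim\Pi_n$, and obtain $\theta^{(i)}$ by redrawing only coordinate $i$. PTT pulls arm $i$ with probability $\psi_i$ proportional to
$$w_i=\mathbb E\left[\frac{\mathbb 1\{I^\star(\theta^{(i)})\ne I^\star(\theta)\}}{1-a_{I^\star(\theta)}}\right].\tag{2}$$

**Optimistic Top-Two, OTT($M$).** Here $M\ge2$ is an integer. In each round, draw $M-1$ vectors from the posterior, and take as leader the arm holding the largest of all their entries. Draw the challenger as in TTTS and pull both arms. Taking the best of several posterior draws is a known source of optimism (Agrawal and Jia, 2017).

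The remaining procedures take an integer $T\geq 1$ as input. "Median" always means the smallest posterior median.

**Block($R$).** For an integer $R\ge32$, this uses at most $12T$ pulls.

1. Let $\ell=\arg\max_i a_i$, and pull $\ell$ $T$ times.
2. Let $y$ now be the median of $\theta_\ell$. Make $3T$ pulls, each time choosing $j\ne\ell$ with probability proportional to $\Pi_n(\theta_j>y)$, among the arms pulled fewer than $T$ times in this step. End the step early if no such arm has positive weight.
3. Run OTT($R^2$) for $4T$ rounds.

**Anneal($k$).** Set $P_0=1$, $R_j=64\lceil P_{j-1}^{1/5}\rceil$ and $P_j=P_{j-1}R_j/32$. Run Block($R_k$), Block($R_{k-1}$), …, Block($R_1$), in this order.

**Elimination.** As in Sequential Halving (Karnin et al., 2013), phases are repeated on the surviving arms until one is left. A phase on $m\geq2$ arms uses at most $7T$ pulls and keeps $\lceil m/4\rceil$ arms.

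1. Pull each arm $\lfloor4T/m\rfloor$ times.
2. Select the arm with the largest median. If it has had $T$ pulls in this step, call it $\ell$ and go to step 3. Otherwise, if this step has used $3T$ pulls, *abort* and keep arbitrary arms. Otherwise pull it and repeat step 2.
3. Keep $\ell$ and the $\lceil m/4\rceil-1$ other arms $j$ with the largest $\Pi_n(\theta_j>\theta_\ell)$.

### 2.2 Rationale for optimism

Effort spent separating two arms is lost if a third later turns out to beat both. TTTS takes this risk with constant probability. That is harmless for the expected sample size, but repeated losses can exhaust a fixed budget. OTT($M$) lowers the risk to about $1/M$, at the cost of attending to unlikely arms that the optimal strategy ignores. In Anneal, each block reduces the extra error left by the more optimistic blocks before it.

### 2.3 Stopping and recommendation rules

We always recommend $\arg\max_i a_{\tau,i}$, so the error is $\mathbb E[r_\tau]$. When stopping is optional, we take a threshold $b\geq0$ and an independent $U$ uniform on $(0,1)$, and set
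$$\Lambda_n=\sum_{s<n}\frac1{r_s},\qquad \tau_b=\min\{n\ge0:\Lambda_n+U/r_n>b\},\tag{3}$$
with $1/0=\infty$. The idea of accumulating reciprocal risks is due to Ma and Tzamos (2023), who used it to stop a given supermartingale.

## 3 Two Notions of Bayes Optimality

**Fixed budget.** Let $\varepsilon^\star(T)$ be the infimum of the error over all strategies that never make more than $T$ pulls.

**Optional stopping.** For a penalty $L>0$, the *Bayes risk* of a strategy is $\mathbb E[\tau]+L\,\mathbb P[J\ne I^\star]$. Let $\mathcal R^\star(L)$ be its infimum.

Both infima range over strategies that know the whole model and have unlimited computing power. We compare them with the following class.

**Definition 1.** A strategy is *posterior-based* if its decisions depend only on its seed, the arms already pulled and the posteriors $\Pi_0,\dots,\Pi_n$, through the same functions in every model. It may depend on parameters such as $K$, $T$ and $L$.

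Thompson sampling, Russo's top-two rules and all the strategies of Section 2 are posterior-based. Look-ahead rules that use the law of future observations are not.

## 4 Fixed-Budget Analysis

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $K\ge2$ and $T\ge1$.*

*(i) Elimination followed by Anneal($k$), with $k=1+\lceil\log_{6/5}(6K)\rceil$, makes at most $CT\ln K$ pulls. In every $K$-armed model its error is at most $C\varepsilon^\star(T)$.*

*(ii) For $0<\delta\le1/4$, Anneal($k$) with $k=1+\lceil\log_{6/5}\log_2(1/\delta)\rceil$ makes at most $CT\ln\ln(1/\delta)$ pulls. In every model its error is at most $C\varepsilon^\star(T)+\delta$.*

*(iii) Let $T$ be a multiple of $K!$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(0+)=0$. Every posterior-based strategy with budget less than $T\sum_{h=2}^K1/h$ has error greater than $\varphi(\varepsilon^\star(T))$ in some $K$-armed model.*

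Part (iii) is proved in Appendix C. For the upper bounds, fix any *competitor* strategy with budget $T$ and error $\varepsilon$. Write $r_{\rm end}$ for the value of $r_n$ when a procedure ends. The **first step** is a guarantee for OTT.

**Lemma 1.** *After $4T$ rounds of OTT($M$), $\mathbb E[r_{\rm end}]\le2M^2\varepsilon+8/M$.*

The **second step** makes the additive term proportional to the initial error, so that the bound can be iterated. This is the most delicate part, and is proved in Appendix A.

**Lemma 2.** *After Block($R$), $\mathbb E[r_{\rm end}]\le3R^4\varepsilon+32\,r_0/R$.*

The **last step**, proved in Appendix B, is a crude bound with no additive term.

**Lemma 3.** *Elimination makes at most $7T\lceil\log_4K\rceil$ pulls, and $\mathbb E[r_{\rm end}]\le64^K\varepsilon$.*

### 4.1 Core ingredients

Run our strategy and a competitor $(\tau',J')$ on the same $Z_1,\dots,Z_K$, with independent seeds. The process $\varepsilon_n=\mathbb P[J'\ne I^\star\mid\mathcal F_n]$ is a martingale. Relative to time $n$, the competitor *opens* arm $i$ if it pulls $i$ more often than we have by time $n$. Let $S_n$ be the set of arms it opens. We use three facts.

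**(F1) Restarting.** Given $\mathcal F_n$, the $Z_i$ and the competitor's seed are still independent. The conditional law is thus a model. If our observations are supplied for free, the competitor is a strategy for this model, with error $\varepsilon_n$ and at most $\tau'$ pulls. Hence each lemma can be applied conditionally from any bounded stopping time.

**(F2) Counting.** Call our pull number $n+1$ *useful* if $I_{n+1}\in S_n$. Useful pulls read distinct observations that the competitor also reads, so there are at most $\tau'$ of them.

**(F3) Unopened arms.** Given $\mathcal F_n$, let the *transcript* after $k$ openings consist of the competitor's seed and the entire $Z_i$ of the first $k$ opened arms. It determines the next opened arm, or the recommendation if there is none. By induction on $k$, given the transcript, the unopened arms are independent and keep their time-$n$ posterior laws.

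The next lemma combines (F3) with an exchange of unobserved arms, a device also used by Sellke and Valiant (2026).

**Lemma 4.** *Given any history with $r_n>0$, the leader $\ell$ and challenger $c$ of OTT($M$) satisfy*
$$\mathbb P[\ell\notin S_n,\ c\notin S_n\mid\mathcal F_n]\le\frac1M+\frac{M\varepsilon_n}{r_n}.$$

*Proof.* Condition on $\mathcal F_n$ and drop $n$. The draws of OTT are independent of the transcript and of $\theta$.

Suppose first that $J'=\ell$. Given a final transcript with $J'=i\notin S$, the competitor errs if another unopened arm beats $i$. By (F3), this has probability at least $\sum_{j\notin S,\,j\ne i}a_j$. Given the same transcript, the probability that $\ell=i$ and $c\notin S$ is at most this sum divided by $1-a_i\ge r$. Hence
$$\mathbb P[J'=\ell\notin S,\ c\notin S]\le\varepsilon/r.$$

Now suppose that $J'\ne\ell$, and let $\theta^1,\dots,\theta^{M-1}$ be the draws. By exchangeability, the largest entry of $\theta$ exceeds all their entries with probability at most $1/M$. Otherwise $\theta^k_\ell>\max_{j\ne\ell}\theta_j$ for some $k$. By (F3), for each $k$,
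$$\sum_i\mathbb P\big[i\notin S,\ J'\ne i,\ \theta_i^k>\max_{j\ne i}\theta_j\big]=\sum_i\mathbb P[i\notin S,\ J'\ne i,\ I^\star=i]\le\varepsilon .$$
The total is at most $\varepsilon/r+1/M+(M-1)\varepsilon$. ∎

### 4.2 Proof of Lemma 1

Index time by rounds. Call round $t$ *bad* if $r_t\le M^2\varepsilon_t$ at its start, and *good* otherwise. Let $B$ be the number of bad rounds. Since $(r_t)$ is a supermartingale,
$$\mathbb E[r_{\rm end}\mathbb 1\{B\ge2T\}]\le\frac1{2T}\sum_{t<4T}\mathbb E[r_t\mathbb 1\{t\text{ bad}\}]\le2M^2\varepsilon .$$
If $B<2T$, then by (F2) at least $T$ good rounds contain no useful pull. By Lemma 4, the expected number of such rounds is at most $4T\cdot2/M$. Markov's inequality gives $\mathbb P[B<2T]\le8/M$. ∎

### 4.3 Proof of Theorem 1(i) and (ii)

We have $P_j\ge2P_{j-1}^{6/5}$, so $P_j\ge2^j$ and $P_k\ge2^{(6/5)^{k-1}}$. Also $R_j\le128P_{j-1}^{1/5}$. Applying Lemma 2 to each block through (F1) shows that Anneal($k$) satisfies
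$$\mathbb E[r_{\rm end}]\le\sum_{j=1}^k\frac{3R_j^4}{P_{j-1}}\,\varepsilon+\frac{r_0}{P_k}\le C_0\,\varepsilon+2^{-(6/5)^{k-1}}r_0,\tag{4}$$
where $C_0=3\cdot128^4\sum_{j\ge0}2^{-j/5}$. It makes at most $12kT$ pulls. Taking the infimum over competitors proves (ii).

For (i), apply (4) at the end of Elimination. The choice of $k$ gives $P_k\ge64^K$, so by Lemma 3 the error is at most $(C_0+1)\varepsilon$. ∎

Both strategies become anytime rules if they are run successively for $T=1,2,4,\dots$. By (F1) and the supermartingale property, only the constant $C$ changes.

## 5 Optimal Bayes Risk

With optional stopping the dependence on $K$ disappears, and the price can be computed exactly. Set $\kappa=2$ for PTT and $\kappa=1+\sqrt2$ for TTTS.

**Theorem 2.** *Let $L>0$. Run PTT or TTTS until $\tau_b$, where $b$ is drawn from $[0,\kappa L]$ with density proportional to $e^{b/L}$. In every model, the Bayes risk is at most*
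$$\frac{\kappa}{1-e^{-\kappa}}\,\mathcal R^\star(L).$$
*The factor is $2/(1-e^{-2})$ for PTT and is less than $2.66$ for TTTS.*

*Conversely, for every $c<2/(1-e^{-2})$ there is an $L$ such that every posterior-based strategy has Bayes risk greater than $c\,\mathcal R^\star(L)$ in some two-armed model.*

The converse is proved in Appendix E. The upper bound rests on the following lemma, proved in Appendix D. It says that a pull is likely to be useful whenever the competitor's error is well below ours.

**Lemma 5.** *For any competitor, let $u_n=\mathbb P[I_{n+1}\in S_n\mid\mathcal F_n]$. Under PTT or TTTS, if $r_n>0$ then*
$$1\le\kappa u_n+\varepsilon_n/r_n .$$

*Proof of the upper bound in Theorem 2.* Let the sampling rule run forever, and leave $U$ and $b$ out of $\mathcal F_n$. Define
$$\sigma_x=\min\{n:\Lambda_{n+1}>x\},\qquad g(x)=\mathbb E[r_{\sigma_x}].$$
The stopping times $\sigma_x\le x$ are nondecreasing and right-continuous in $x$. So $g$ is nonincreasing and right-continuous. For fixed $b$ we have $\tau_b\ge\sigma_b$, so the error at $\tau_b$ is at most $g(b)$.

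Given the whole sampling trajectory, the event $\tau_b>n$ has probability
$$v_n=r_n\,\mathrm{Leb}\big([0,b]\cap[\Lambda_n,\Lambda_{n+1})\big).$$
This is $\mathcal F_n$-measurable, and $\sum_{n:r_n>0}v_n/r_n\le b$. Multiply Lemma 5 by $v_n$, sum over $n$ and take expectations. By (F2) and the definition of $\varepsilon_n$, every competitor with error $\varepsilon$ satisfies
$$G(b):=\mathbb E[\tau_b]=\int_0^bg(x)\,dx\le\kappa\,\mathbb E[\tau']+b\,\varepsilon.\tag{5}$$

The threshold is randomized as in the ski-rental problem (Karlin et al., 1994). The Bayes risk is at most
$$\int_0^{\kappa L}\frac{e^{b/L}\,(G(b)+Lg(b))}{L(e^\kappa-1)}\,db=\frac{G(\kappa L)}{1-e^{-\kappa}}\le\frac{\kappa}{1-e^{-\kappa}}\big(\mathbb E[\tau']+L\varepsilon\big).\qquad∎$$

The same lemma gives fixed-confidence and fixed-budget guarantees for unmodified TTTS.

**Corollary 1.** *In every model, PTT and TTTS satisfy the following.*

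*(a) Let $b(\delta)=\inf\{b:g(b)\le\delta\}$. If some strategy has error $\varepsilon<\delta$ and $\mathbb E[\tau']<\infty$, then stopping at $\tau_{b(\delta)}$ gives error at most $\delta$, and*
$$\mathbb E[\tau_{b(\delta)}]\le\frac{\kappa\,\mathbb E[\tau']}{1-\varepsilon/\delta}.$$

*(b) For all $n,T\ge1$, $\ \mathbb E[r_n]\le2\varepsilon^\star(T)+2e^{-n/(10T)}$.*

*Proof.* (a) For $x<b(\delta)$, (5) gives $\delta x\le\kappa\mathbb E[\tau']+x\varepsilon$. Hence $b(\delta)\le\kappa\mathbb E[\tau']/(\delta-\varepsilon)$. Substitute this in (5), and use the right-continuity of $g$ for the error.

(b) Take a competitor with budget $T$ and error $\varepsilon$, and put $X=\sum_{t<n}u_t$. If $r_n>0$, then almost surely all earlier $r_t$ are positive. If also $X\le n/(2\kappa)$, Lemma 5 gives $\sum_{t<n}\varepsilon_t/r_t\ge n/2$. Since $\mathbb E[r_n\mid\mathcal F_t]\le r_t$, it follows that $\mathbb E[r_n\mathbb 1\{X\le n/(2\kappa)\}]\le2\varepsilon$.

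By (F2), $\mathbb E[\sum_{t\ge s}u_t\mid\mathcal F_s]\le T$ for all $s$. Expanding $X^k$ over ordered indices and conditioning successively, as in Khas'minskii's lemma, gives $\mathbb E[X^k]\le k!\,T^k$. So $\mathbb E[e^{X/(2T)}]\le2$, and Markov's inequality concludes because $4\kappa<10$. ∎

## 6 Conclusion

Acting on posteriors alone costs a factor $\Theta(\log K)$ in budget when the budget is fixed. It costs a factor of exactly $2/(1-e^{-2})$ in Bayes risk when stopping is optional.

These guarantees are prior-averaged and require independent arms. The constant in Theorem 1 is large, and we have not optimized it. Our lower bounds use observations that are not conditionally i.i.d., so better factors may hold within a family such as Gaussian bandits. The exact ratio of TTTS, which lies between $2.31$ and $2.66$, and the optimal dependence on $\delta$ in Theorem 1(ii) remain open.

## Appendix A: Proof of Lemma 2

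Condition on the history after step 1 of the block. Let $\rho=\mathbb P[I^\star\ne\ell]$, and let $\varepsilon$ now denote the competitor's conditional error. The unconditional mean of $\rho$ is $r_0$, so it suffices to prove
$$\mathbb E[r_{\rm end}]\le3R^4\varepsilon+32\rho/R.$$
This is trivial if $\rho=0$. If $\rho\ge1/R$, it follows from Lemma 1 applied to step 3. We therefore assume $0<\rho<1/R\le1/32$.

**Reduction to detecting a rare event.** For $j\ne\ell$, define
$$A_j=\{\theta_j>y\},\qquad A=\bigcup_{j\neq\ell}A_j,\qquad B_j=\bigcap_{k\ne j,\ell}A_k^c.$$
The competitor cannot open $\ell$, so $(J',\mathbb 1_A)$ is independent of $\theta_\ell$. Each of the events $\theta_\ell\le y$ and $\theta_\ell\ge y$ has probability at least $1/2$. Therefore
$$\mathbb P[A]\le2\rho,\qquad \mathbb P[A,J'=\ell]+\mathbb P[A^c,J'\ne\ell]\le2\varepsilon .\tag{6}$$
In particular, $\mathbb P[A^c,I^\star\ne\ell]\le3\varepsilon$. The events $A_j\cap B_j$ are disjoint, so independence gives
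$$\sum_j\mathbb P[A_j]\le\mathbb P[A]/\mathbb P[A^c]\le3\rho .$$

Let $q_j(s)$ be the posterior probability of $A_j$ after $s$ further observations of arm $j$. Let $E$ be the event that, in step 2, some arm $j$ receives $T$ pulls and has $q_j(T)>1/4$. Markov's inequality gives $\mathbb P[E]\le12\rho$. We will show that $A\setminus E$ is unlikely.

**Independent clocks.** Given all the $Z_i$, let $n_j(v)$, $v\ge0$, be independent pure birth processes started at $0$, independent also of the competitor's seed. Process $j$ jumps from $s$ to $s+1$ at rate $q_j(s)$ and stops at $T$. Step 2 can be realized as the first $3T$ jumps of these processes. In this construction the pairs $(Z_j,n_j(\cdot))$ are independent across arms.

Put $V=TR/\rho$ and $N=\sum_jn_j(V)$. Let $s<T$, and let $G_s$ be an event determined by the first $s$ further observations of $j$, the other arms and the competitor's seed. Then
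$$\begin{aligned}\mathbb P[n_j(V)>s,\ G_s]&=\int_0^V\mathbb E\big[q_j(s)\mathbb 1\{n_j(v)=s\}\mathbb 1_{G_s}\big]dv\\&=\int_0^V\mathbb P[A_j,\ n_j(v)=s,\ G_s]\,dv.\end{aligned}\tag{7}$$
The first equality is the forward equation of the birth process. The second holds because, given the $Z_i$, the probability that $n_j(v)=s$ depends only on the first $s$ further observations of $j$.

Let $N'_j$ be the competitor's number of further pulls of $j$. Take $G_s=\{N'_j\le s,\ J'=\ell\}\cap B_j$ in (7), and sum over $s$ and $j$. By (6),
$$\mathbb E\Big[\mathbb 1\{J'=\ell\}\mathbb 1_{A^c}\sum_j(n_j(V)-N'_j)_+\Big]\le V\sum_j\mathbb P[A_j,B_j,J'=\ell]\le2V\varepsilon .$$
If $N>2T$, the sum inside the expectation exceeds $T$. Using (6) again,
$$\pi:=\mathbb P[N>2T]\le2\rho+2\varepsilon+\frac{2V\varepsilon}T\le\frac2R+\frac{4R\varepsilon}\rho.\tag{8}$$

**Three ways to miss $A$.** If $A_j$ holds and $E$ fails, then one of the following holds: $q_j(T)\le1/4$, or $n_j(V)<T$, or $\sum_{k\ne j}n_k(V)>2T$. We bound the three contributions in turn.

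*First case.* Let $\mathcal G$ be generated by the competitor's seed and the next $T$ observations of each arm $j\neq\ell$. Put $Q=\sum_jq_j(T)$. The recommendation $J'$ is $\mathcal G$-measurable. On $\{Q\le1/2\}$ we have $\mathbb P[A\mid\mathcal G]\le\mathbb P[A^c\mid\mathcal G]$. Hence (6) and independence give
$$2\varepsilon\ge\mathbb P[A,Q\le\tfrac12]\ge\sum_j\mathbb P[A_j,\ q_j(T)\le\tfrac14]\;\mathbb P\Big[B_j,\ \sum_{k\ne j}q_k(T)\le\tfrac14\Big].$$
The last factor is at least $1-2\rho-12\rho\ge1/2$. This case therefore contributes at most $4\varepsilon$.

*Second case.* Taking $G_s$ to be the sure event in (7) and summing gives
$$\sum_j\mathbb P[A_j,\ n_j(V)<T]\le\mathbb E[N]/V.$$
The variable $N$ is a sum of independent terms in $[0,T]$, so $\operatorname{Var}N\le T\,\mathbb E[N]$. If $\mathbb E[N]\ge6T$, Chebyshev's inequality gives $\pi\geq5/8$, and we use the trivial bound $3\rho\le6\rho\pi$. Otherwise $\mathbb E[N]/V\le6\rho/R$. This case contributes at most $6\rho/R+6\rho\pi$.

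*Third case.* By independence across arms, it contributes at most $\sum_j\mathbb P[A_j]\,\pi\le3\rho\pi$.

Together with (8), these bounds give
$$\mathbb P[A\setminus E]\le(4+36R)\varepsilon+24\rho/R.$$

**Conclusion.** The event $E$ is known at the end of step 2. On $E^c$, bound the final error by that of recommending $\ell$. On $E$, apply Lemma 1 to step 3. Since $R\geq32$,
$$\mathbb E[r_{\rm end}]\le3\varepsilon+\mathbb P[A\setminus E]+2R^4\varepsilon+\frac{8\,\mathbb P[E]}{R^2}\le3R^4\varepsilon+\frac{27\rho}R.\qquad∎$$

## Appendix B: Proof of Lemma 3

We first show that one phase on $m$ arms discards the best of them with probability at most $m2^{m+1}\varepsilon$.

**The phase rarely aborts.** Condition on the start of step 2, and count pulls from there. Call $t$ a *switch* if the arm selected after $t$ pulls differs from the arm pulled last. An abort requires a switch in $(2T,3T]$. Indeed, without one, a single arm receives the last $T$ pulls and is selected again.

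Let $t$ be the first such switch and $y$ the largest median at time $t$. A pull changes only the median of the selected arm, so the second-largest median never increases. Moreover, $y$ is the second-largest median at time $t-1$. Hence every pull up to time $t$ was made on an arm whose median exceeded $y$.

Given the history at $t$, all values $\theta_j$ are at most $y$ with probability at least $2^{-m}$. Suppose that they are. We have made more than $T$ pulls on arms other than $J'$. So the competitor stops sampling some arm $j\ne J'$ at a point where we pulled it. It follows that the event
$$W=\{\text{some }j\ne J'\text{ has median above }\theta_{J'}\text{ in the competitor's final posterior}\}$$
occurs.

Condition on the competitor's history and on $\theta_{J'}$. On $W$, the competitor errs with probability at least $1/2$. Thus $\mathbb P[W]\le2\varepsilon$, and the probability of aborting is at most $2^{m+1}\varepsilon$.

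**The discarded arms are rarely best.** Condition on the history at the time $n$ when step 3 begins. Because of step 1, opening an arm takes more than $4T/m$ pulls, so the competitor opens at most $\lceil m/4\rceil-1$ arms. Because of step 2, it does not open $\ell$.

Let $x$ be the $\lceil m/4\rceil$-th largest of the numbers $\Pi_n(\theta_j>\theta_\ell)$, $j\neq\ell$. Some unopened $j$ has $\Pi_n(\theta_j>\theta_\ell)\ge x$. Also $a_{n,\ell}\ge2^{-m}$, since $\ell$ has the largest median. By (F3),
$$\varepsilon_n\ge x\,\mathbb P[J'=\ell\mid\mathcal F_n]\ge x\,(2^{-m}-\varepsilon_n).$$
So $x\le2^{m+1}\varepsilon_n$. Each of the at most $m-1$ discarded arms is best with probability at most $x$. Averaging and adding the abort probability proves the claim.

**Iteration.** Let $D_h$ be the set of $m_h$ survivors after $h$ phases, and put $\eta_h=\varepsilon+\mathbb P[I^\star\notin D_h]$. Given the history, treat the discarded arms as part of the competitor's seed, and replace any recommendation outside $D_h$ by an arbitrary survivor. This gives a strategy with budget $T$ for finding the best arm of $D_h$, with average error at most $\eta_h$. Therefore
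$$\eta_{h+1}\le(1+m_h2^{m_h+1})\,\eta_h\le8^{m_h}\eta_h .$$
After $\lceil\log_4K\rceil$ phases one arm remains, and $\sum_hm_h\le2K$. That arm fails to be best with probability at most $64^K\varepsilon$, which bounds $\mathbb E[r_{\rm end}]$. ∎

## Appendix C: Proof of Theorem 1(iii)

We construct $K!$ models that share the same prior on $\theta$.

**The prior.** Consider the tree whose nodes are the sequences of distinct arms of length $0,\dots,K-1$, the children of a sequence being its one-term extensions. Identify the nodes with $1,2,\dots$ in depth-first preorder. Every subtree is then an interval of integers that starts at its root.

Choose $p_1=1/2$ and $0<p_{u+1}\le p_u/2$ such that
$$\varphi(2Kp_{u+1})<p_u^K/K!\,.\tag{9}$$
For a node $u\ge2$, let $\mathbb P[\theta_j=u]$ equal $p_u$ if $j$ does not appear in $u$, and $0$ otherwise. The remaining mass, at least $p_1$, is put on the root.

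**The observations.** Fix a permutation $\sigma$ of the arms. For $0\le h\le K-1$, let $\nu_h=(\sigma_1,\dots,\sigma_h)$, let $\mathcal T_h$ be the subtree rooted at $\nu_h$, and put $n_h=T/(K-h)$. For a node $u$, let $d(u)=\max\{h:u\in\mathcal T_h\}$.

In model $\sigma$, pull number $n_h$ of arm $j$ shows $\theta_j$ if $d(\theta_j)=h$. If $d(\theta_j)>h$, it shows only that $\theta_j\in\mathcal T_{h+1}$. All other pulls show nothing.

**A good strategy with budget $T$.** Take the arms in the order $\sigma_K,\sigma_{K-1},\dots$, and pull each until its value is shown. Let $h$ be the largest $d(\theta_j)$ seen so far. Stop as soon as only $\sigma_1,\dots,\sigma_h$ are left, and recommend the best arm seen.

Since $d(\theta_{\sigma_g})\le g-1$, the examined arms are exactly $\sigma_{h+1},\dots,\sigma_K$ for the final $h$. Each took at most $n_h$ pulls, so the total is at most $T$.

Some examined value lies in the interval $\mathcal T_h$, and no unexamined value can. An error therefore requires a value above $\mathcal T_h$, and hence above the leaf $u_\sigma=\nu_{K-1}$. It follows that
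$$\varepsilon^\star(T)\le2Kp_{u_\sigma+1}.\tag{10}$$

**An adversary.** Fix the seed of a posterior-based strategy. We answer its pulls while building a list $\sigma_1,\dots,\sigma_h$, initially empty.

- If an unlisted arm receives pull number $n_g$ with $g<h$, show that its value lies in $\mathcal T_{g+1}$.
- If an unlisted arm receives pull number $n_h$, show the value $\nu_h$ and append the arm to the list.
- Otherwise show nothing.

The posterior given to the strategy is the prior conditioned on what has been shown. It depends only on the part of $\sigma$ already built.

Listing $K-1$ arms takes at least $\sum_{h=0}^{K-2}n_h=T\sum_{h=2}^K1/h$ pulls. So at least two arms are unlisted when the strategy stops. Complete $\sigma$ so that $\sigma_K$ is not the recommended arm.

In model $\sigma$, the values $\theta_{\sigma_{g+1}}=\nu_g$, $0\le g\le K-1$, produce exactly this sequence of posteriors. They make $\sigma_K$ the best arm, and they have probability at least $p_{u_\sigma}^K$.

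Some $\sigma$ arises from a set of seeds of probability at least $1/K!$. In that model the error is at least $p_{u_\sigma}^K/K!$, which exceeds $\varphi(\varepsilon^\star(T))$ by (9) and (10). ∎

## Appendix D: Proof of Lemma 5

Condition on $\mathcal F_n$ and drop $n$. Since $u=\sum_i\psi_i\,\mathbb P[i\in S]$, it suffices to prove
$$1\le\frac\varepsilon r+\sum_iw_i\,\mathbb P[i\in S]\qquad\text{and}\qquad w_i\le\kappa\psi_i\ \text{ for all } i.\tag{11}$$

**Step 1: the first inequality.** We use the hybrid argument of O'Donnell et al. (2005), whose inequality was applied to the design of query strategies by Blanc et al. (2021).

The function $d(j,k)=\mathbb 1\{j\ne k\}/(1-a_j)$ is not symmetric, but it satisfies the triangle inequality. Let $\tilde\theta$ be an independent copy of $\theta$. Obtain $\theta^{[k]}$ from $\theta$ by substituting $\tilde\theta$ on the first $k$ opened arms, or on all opened arms if there are fewer.

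By (F3), $\theta^{[K]}$ has law $\Pi$ given the final transcript. Hence
$$1=\mathbb E\,d\big(J',I^\star(\theta^{[K]})\big)\le\mathbb E\,d\big(J',I^\star(\theta)\big)+\sum_{k=1}^K\mathbb E\,d\big(I^\star(\theta^{[k-1]}),I^\star(\theta^{[k]})\big).$$
The first term on the right is at most $\varepsilon/r$.

For the $k$-th summand, condition on the transcript after $k-1$ openings. If no further arm is opened, the summand vanishes. If $i$ is opened next, then $(\theta^{[k-1]},\theta^{[k]})$ has the law of $(\theta,\theta^{(i)})$, and the conditional mean is $w_i$. Summing over $k$ proves the inequality. The same argument with all arms opened and $J'=I^\star$ gives $\sum_iw_i\ge1$, so PTT is well defined.

**Step 2: TTTS.** Redrawing $\theta_i$ can only change the best arm to or from $i$. For $j\neq i$, exchangeability lets us put
$$m_{ij}=\mathbb P[I^\star(\theta)=i,\ I^\star(\theta^{(i)})=j]=\mathbb P[I^\star(\theta)=j,\ I^\star(\theta^{(i)})=i].$$
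Then
$$w_i=\sum_{j\ne i}m_{ij}\Big(\frac1{1-a_i}+\frac1{1-a_j}\Big).\tag{12}$$
With $X=\mathbb P[I^\star=i\mid(\theta_j)_{j\ne i}]$, we have $\sum_{j\neq i}m_{ij}=\mathbb E[X(1-X)]\le a_i(1-a_i)$.

Write $x=a_i$ and $t=1-\max_{j\ne i}a_j\ge x$. Equations (12) and (1) give
$$w_i\le\frac xt\,(1+t-x),\qquad 2\psi_i\ge\frac xt\,(1+t^2-tx).$$
It remains to check that $1+t-x\le\frac{1+\sqrt2}2(1+t^2-tx)$. This inequality is affine in $x\in[0,t]$, and it is clear at $x=t$. At $x=0$, the right side minus the left is a convex quadratic in $t$ with zero discriminant. Thus $w_i\le(1+\sqrt2)\psi_i$.

**Step 3: PTT.** We must show that $\sum_iw_i\le2$. Put $\alpha_j=\sum_{k\neq j}m_{jk}$ and $\beta_j=\sum_{i\neq j}m_{ij}$. These have the same total, so (12) gives
$$\sum_iw_i=\sum_j\frac{\alpha_j+\beta_j}{1-a_j}=\sum_j\Big(2\alpha_j+\frac{a_j(\alpha_j+\beta_j)}{1-a_j}\Big).$$
We bound the $j$-th term of the last sum by $2a_j$.

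Let $H=\mathbb P[I^\star=j\mid\theta_j]$, let $H'$ be an independent copy, and set
$$a=a_j=\mathbb E[H],\qquad\mu=\mathbb E[\min(H,H')],\qquad\lambda=\mathbb E[H\ln(1/H)].$$
Since $H$ is nondecreasing in $\theta_j$, we have $\alpha_j=a-\mu$. With $F_i=\mathbb P[\theta_i<\theta_j\mid\theta_j]$, we have $H=\prod_{i\ne j}F_i$, and so
$$\beta_j=\mathbb E\Big[H\sum_{i\ne j}(1-F_i)\Big]\le\lambda.$$
The desired bound therefore follows from $a(a+\lambda)\le(2-a)\mu$.

Let $f(z)=\mathbb P[H>z]$ on $[0,1]$. Then
$$a=\int f,\qquad \mu=\int f^2,\qquad \lambda=\int f(z)\big(\ln(1/z)-1\big)\,dz.$$
The functions $1$ and $\ln(1/z)-1$ are orthonormal in $L^2[0,1]$, so Bessel's inequality gives $\mu\ge a^2+\lambda^2$. It now suffices to prove
$$a\lambda\le a^2(1-a)+(2-a)\lambda^2.\tag{13}$$

If $a\le1/2$, the right side is at least $(a^2+\lambda^2)/2\ge a\lambda$.

If $a>1/2$, put $t=1-a$. When $\lambda\le at$, (13) is immediate. When $\lambda>at$, its right side is at least $a^2(t+t^2)$. On the other hand, Jensen's inequality gives $\lambda\le a\ln(1/a)\le a(t+t^2)$, because $t<1/2$. This proves (13). ∎

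## Appendix E: Proof of the Converse in Theorem 2

Take a large integer $R$, and put $p=R^{-2}$, $L=R^5$ and $s=1-1/R$. Let $\theta_1$ equal $1$ with probability $p$, and $3$ otherwise. Let $\theta_2$ equal $2$ with probability $p$, and $0$ otherwise. Arm 2 is best with probability $p^2$, so the best uninformed recommendation costs $Lp^2=R$.

In model $(k,D)$, the value of arm $k$ is shown at its $D$-th pull, and the value of the other arm at its $R^2$-th pull. All other pulls show nothing.

**The optimal risk.** If either arm takes its likely value, arm 1 is best. So one can reveal arm $k$, and reveal the other arm only when needed, which happens with probability $p$. One can also stop at once. Hence $\mathcal R^\star(L)\le1+\min(D,R)$.

Draw $k$ uniformly and, independently, $D$ with $\mathbb P[D>n]=s^{2n}$. As $R\to\infty$, the average of $\mathcal R^\star(L)$ is at most
$$1+\sum_{n<R}s^{2n}=(1+o(1))\,\frac{1-e^{-2}}2\,R.$$

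**The risk of a posterior-based strategy.** Fix its seed. While nothing has been shown, it follows a fixed sequence of arms and stops after a fixed number $x\le\infty$ of pulls.

Let $n\le x$ with $n<R^2$, and suppose the first $n$ pulls are split as $n_1+n_2$ between the arms. They show nothing with probability
$$(s^{2n_1}+s^{2n_2})/2\ge s^n,$$
and this event is independent of $\theta$.

If $x<R^2$, the average risk is thus at least $\sum_{n<x}s^n+Rs^x=R$. Otherwise it is at least $\sum_{n<R^2}s^n=(1-o(1))R$. These bounds are uniform over strategies and seeds.

The ratio of the two averages is at least $(1-o(1))\,2/(1-e^{-2})$. For $R$ large enough it exceeds $c$, and then so does the ratio in some model $(k,D)$. ∎
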